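# Optimal life-cycle glide paths under age-independent risk preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which age profiles of investment are compatible with constant risk aversion when investment opportunities fluctuate in a stationary way. The investor maximizes HARA utility of wealth at retirement with a constant coefficient $\gamma>1$. Prices are Itô processes, the interest rate is constant, and portfolio weights refer to wealth above a deterministic floor. In every such market with square-integrable volatility and price of risk, and at almost every age, the hedging demand is smaller than $\sqrt{1-1/\gamma}$ times the total demand, both measured by root mean square volatility. Our main result is a converse. Given the long-run averages of drift and covariance, a $C^3$ deterministic glide path is exactly optimal in some stationary market if and only if it ends at the Merton portfolio and obeys this bound. The markets constructed for this purpose are incomplete and have random periods without volatility. For complete markets with one stock we obtain a second necessary and sufficient condition, and show that a non-constant glide path forces the variance to be a square-root process with delay. A case study gives an explicit market in which the $(100-\text{age})\%$ rule is exactly optimal under constant risk aversion.

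## 1. Introduction

Life-cycle funds reduce their equity share along a schedule that depends only on age, called a glide path. In the Black–Scholes market, an investor with a constant coefficient of risk aversion has constant portfolio weights (Merton, 1969, 1971). Deterministic income and floors change the amount to which these weights are applied, but not the weights. One response is to let preferences change with age, as in Steffensen (2011). Lichtenstern, Shevchenko and Zagst (2019) solve such a model with hyperbolic absolute risk aversion (HARA). They fit it to a hump-shaped consumption curve and to the $(100-\text{age})\%$ rule, and conclude that age-dependent preferences are needed.

Their comparison varies the preferences and keeps the market fixed. If investment opportunities are random, young and old investors with the same preferences may choose different portfolios. To read a glide path as evidence about risk aversion, one therefore has to know which glide paths the market alone can produce. We answer this question for stationary markets and an investor who cares about wealth at retirement.

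Horizon effects have been computed in many particular models. Kim and Omberg (1996), Campbell and Viceira (1999) and Wachter (2002) treat mean-reverting risk premia, and Guasoni and Robertson (2012) treat the long-horizon limit in diffusion models. Deterministic optimal weights occur in the Heston model (Kraft, 2005; Liu, 2007) and in other affine models (Kallsen and Muhle-Karbe, 2010). They also occur in affine Volterra models (Han and Wong, 2021; Aichinger and Desmettre, 2021; Dro and Gnabeyeu, 2026). These papers start from a market and derive the strategy. The inverse problems of He and Huang (1994) and Cox, Hobson and Obłój (2014) start from a strategy, but they fix the market and look for the utility function. We fix the utility function and look for the market.

We obtain three results which, to our knowledge, are new.

1. Theorem 2 bounds the horizon effect in every stationary market. It needs no Markov structure, and the optimal portfolio may depend on the state.
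2. Theorem 3 shows that, apart from the end point, this bound is the only restriction on smooth deterministic glide paths. It holds for any number of assets, with the average drift and covariance prescribed.
3. Theorem 5 characterizes the smooth glide paths that are optimal in complete stationary markets with one stock, and identifies these markets.

Several ideas in the proofs come from earlier work. We use the opportunity process of Nutz (2010, 2012), and treat it as a term structure in the spirit of Heath, Jarrow and Morton (1992). Taking expected logarithms across maturities under stationarity is the device of Alvarez and Jermann (2005) and Backus, Chernov and Zin (2014) for pricing kernels. The result closest to Theorem 5 is that of Gatheral and Keller-Ressel (2019), who derive an affine forward variance model from an affine cumulant generating function. Kernel conditions that keep a Volterra variance non-negative are studied by Abi Jaber, Larsson and Pulido (2019) and Alfonsi (2023). In Theorem 5, both the affine structure and the sign condition are deduced from the optimality of one glide path.

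Section 2 sets up the model and Section 3 states the results. Section 4 applies them to common allocation rules, and Section 5 concludes. All proofs are in Appendix A.

## 2. The financial market model and investment problem

Time runs over $\mathbb R$. Let $W$ be an $N$-dimensional Brownian motion and $Y$ a càdlàg process in a Polish space. We assume that the law of $(Y_{t+\cdot},W_{t+\cdot}-W_t)$ does not depend on $t$. The filtration $(\mathcal F_t)$ is the usual augmentation of the one generated by $Y$ and the increments of $W$, and $W$ is a Brownian motion for it. The state $Y$ may have jumps, long memory and unhedgeable components.

There is a bank account with constant rate $r$. The $N$ risky assets satisfy

$$
\frac{dP_i(t)}{P_i(t)}=\mu_{i,t}\,dt+(\sigma_t\,dW_t)_i,\qquad \mu_t-r\mathbf 1=\sigma_t\theta_t,\qquad \theta_t=\sigma_t^\top\lambda_t. \tag{1}
$$

The volatility matrix $\sigma_t$ and the market price of risk $\theta_t$ are coordinates of $Y_t$. The matrix $\sigma_t$ may be singular. The progressively measurable process $\lambda_t$ is the growth-optimal portfolio. We assume

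$$
\mathbb E|\sigma_t|^2<\infty,\qquad 0<\Theta:=\mathbb E|\theta_t|^2<\infty .
$$

We call this a *stationary market*. Its *averages* are $\bar\mu=\mathbb E\mu_t$ and $\bar\Sigma=\mathbb E[\sigma_t\sigma_t^\top]$. It is *complete* if, on every bounded interval, each local martingale is its initial value plus a stochastic integral with respect to $\int\sigma\,dW$.

An investor enters at time $0$ and retires at $T$. She has deterministic income $y(t)$, a prescribed consumption rate $\bar c(t)$ and a terminal floor $F$. Her wealth $V$ starts above

$$
F(t)=\int_t^Te^{-r(s-t)}\big(\bar c(s)-y(s)\big)ds+e^{-r(T-t)}F ,
$$

and she maximizes $\mathbb E[(V(T)-F)^{1-\gamma}]/(1-\gamma)$. Throughout, $\gamma>1$ is constant. It equals $1-\hat b$ in the notation of Lichtenstern et al. (2019).

The cushion $V(t)-F(t)$ is self-financing. A *strategy* is a progressively measurable vector $\pi$ of fractions of the cushion, with $|\sigma^\top\pi|^2$ locally integrable almost surely. If $F(t)\equiv0$, these are fractions of wealth. The discounted cushion, normalized to start at one, is

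$$
X^\pi_t=\exp\Big(\int_0^t\pi_s^\top\sigma_s\,dW_s+\int_0^t\big(\pi_s^\top\sigma_s\theta_s-\tfrac12|\sigma_s^\top\pi_s|^2\big)ds\Big).
$$

The problem is therefore

$$
\min_\pi\ \mathbb E\big[(X_T^\pi)^{1-\gamma}\big]. \tag{2}
$$

A *glide path* is a $C^3$ function $p:[0,T]\to\mathbb R^N$ of the time $u=T-t$ left until retirement. It is *optimal* in a market if $\pi_t=p(T-t)$ solves (2) among all strategies, including those that react to the market.

**Remark 1.** By stationarity, an optimal glide path is optimal for every cohort, whatever its date of entry. It thus describes investors of different ages at the same date. Without stationarity, a deterministic trend in the drift would produce any profile for a single cohort, but that would be an effect of calendar time and not of age.

## 3. Solution: The inverse problem for the market

### 3.1. A bound on horizon effects

The myopic portfolio is $\lambda_t/\gamma$, and $\pi_t-\lambda_t/\gamma$ is the hedging demand.

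**Theorem 2.** *Let $\pi$ solve (2) in a stationary market. Then there is $\varepsilon_0>0$ such that, for almost every $t\in[0,T]$,*

$$
\mathbb E\big|\sigma_t^\top(\pi_t-\lambda_t)\big|^2\le\Big(1-\frac1\gamma\Big)\Theta-\varepsilon_0. \tag{3}
$$

*Consequently, for almost every $t$,*

$$
\mathbb E\big|\sigma_t^\top(\pi_t-\lambda_t/\gamma)\big|^2<\Big(1-\frac1\gamma\Big)\,\mathbb E\big|\sigma_t^\top\pi_t\big|^2. \tag{4}
$$

The factor $1-1/\gamma$ does not depend on the horizon or on how predictable the returns are. Inequality (3) also says that the expected excess growth rate of the optimal portfolio exceeds the fraction $1/\gamma$ of the maximal rate $\Theta/2$.

### 3.2. The attainable glide paths

Fix a positive definite matrix $\bar\Sigma$ and a vector $\bar\mu\ne r\mathbf 1$. Put

$$
\lambda=\bar\Sigma^{-1}(\bar\mu-r\mathbf 1),\qquad \|a\|^2=a^\top\bar\Sigma a .
$$

In the Black–Scholes market with these parameters, the only optimal glide path is the constant Merton portfolio $\lambda/\gamma$. Our main result describes what is possible when the parameters are only averages.

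**Theorem 3.** *A glide path $p$ is optimal in some stationary market with averages $\bar\mu$ and $\bar\Sigma$ if and only if*

$$
p(0)=\frac\lambda\gamma\qquad\text{and}\qquad \|p(u)-\lambda\|<\sqrt{1-1/\gamma}\;\|\lambda\|\quad\text{for all }u\in[0,T]. \tag{5}
$$

*In this case the market can be chosen of the form*

$$
\mu_t-r\mathbf 1=v_t(\bar\mu-r\mathbf 1),\qquad \sigma_t=\sqrt{v_t}\,\bar\Sigma^{1/2}, \tag{6}
$$

*where $v_t\ge0$ has mean one and is a function of a finite-dimensional Markov process. This market has an equivalent martingale measure on every bounded interval.*

Within the ellipsoid (5), the glide path may rise, fall or oscillate at any speed, and it may change the composition of the risky portfolio. In particular, the factor $1-1/\gamma$ in Theorem 2 cannot be lowered.

In (6), the Black–Scholes excess returns run on a random clock. The clock that we construct has random pauses, some of which last $T$ years or more. It shows that stationarity imposes nothing beyond (5), and is not proposed as an empirical model.

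**Corollary 4.**

*(i) Let $p(u)=\lambda/R(u)$ with $R$ positive and $C^3$. Then $p$ is optimal in some stationary market with averages $\bar\mu$ and $\bar\Sigma$ if and only if $R(0)=\gamma$ and $|R(u)-\gamma|<\sqrt{\gamma(\gamma-1)}$ for all $u$.*

*(ii) Let $N=1$ and $p(0)>0$. The glide path $p$ is optimal for some $\gamma>1$ in some stationary market if and only if $p(u)>p(0)/2$ for all $u$.*

The function $R$ is the risk aversion that an observer would infer at each age from the Merton formula. Since $\gamma-\sqrt{\gamma(\gamma-1)}<1$, every smooth profile $R\ge1$ that rises with age to $\gamma$ is compatible with constant preferences. A profile in which the young appear at least twice as risk averse as those about to retire is not.

### 3.3. Complete markets

Let $N=1$, $p(0)>0$ and $\lambda=\gamma p(0)$. If $p'(0)\ne0$, define

$$
\xi=\frac{2p'(0)}{(\gamma-1)p(0)^2},\qquad \beta=\xi\big(\lambda-p(0)\big)-\frac{p''(0)}{p'(0)}. \tag{7}
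$$

Define the *memory kernel* $m$ by

$$
\int_0^um(s)\,p'(u-s)\,ds=p''(u)+\big[\beta-\xi\big(\lambda-p(u)\big)\big]p'(u),\qquad 0\le u\le T. \tag{8}
$$

The right-hand side is $C^1$ and vanishes at zero. Differentiation turns (8) into a linear Volterra equation of the second kind, so it has exactly one continuous solution.

**Theorem 5.** *Let $N=1$, and let $p$ be a non-constant glide path with $p(0)>0$.*

*(i) The glide path is optimal in some complete stationary market if and only if*

$$
p'(0)\ne0,\qquad m\ge0\ \text{ on }[0,T],\qquad \int_0^Tm(s)\,ds<\beta. \tag{9}
$$

*(ii) In every such market, the variance $v_t=\sigma_t^2$ satisfies $\mu_t-r=\lambda v_t$ and*

$$
dv_t=dA_t+\Big(\int_0^Tm(s)v_{t-s}\,ds-\beta v_t\Big)dt-\xi\sigma_t\,dW_t. \tag{10}
$$

*Here $A$ is non-decreasing, and $A_t-A_s$ is $\mathcal F_s$-measurable whenever $s\le t<s+T$.*

*(iii) Under (9), the choice $A_t=\alpha t$ gives such a market for every $\alpha>0$. Its mean variance is $\alpha/(\beta-\int_0^Tm)$.*

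Thus the glide path determines the dynamics of a complete market, up to an input that is known in advance. For $m=0$ and $A_t=\alpha t$, equation (10) is the Heston model with perfect correlation.

**Corollary 6.** *Let $N=1$ and $p(0)>0$.*

*(i) If a non-constant glide path $p$ is optimal in a complete stationary market, then $p'$ has no zero.*

*(ii) If $p'$ is positive, non-increasing and log-convex, and $p(T)<\gamma p(0)$, then $p$ is optimal in a complete stationary market.*

## 4. Analysis of common allocation rules: A case study

Consider one stock and an investor who enters at age 25 and retires at 65, so that $T=40$. The $(100-\text{age})\%$ rule, applied to the cushion, is $p(u)=0.35+0.01u$. Equations (7) and (8) give

$$
\xi=\frac{0.02}{0.35^2(\gamma-1)},\qquad \beta=0.35(\gamma-1)\xi,\qquad m\equiv0.01\,\xi .
$$

Condition (9) reduces to $0.75<0.35\gamma$. Table 1 compares this rule with two others, leaving the market averages free.

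**Table 1.** Values of $\gamma>1$ for which a rule is exactly optimal.

| Equity share | In some stationary market | In some complete stationary market |
|---|---|---|
| Linear, from 75% down to 35% | $\gamma>225/161\approx1.40$ | $\gamma>15/7\approx2.14$ |
| 90% until age 40, then a smooth decline to 35% | $\gamma>324/203\approx1.60$ | none |
| Linear, from 35% up to 75% | none | none |

Now take the parameters of Lichtenstern et al. (2019) as averages: $\bar\mu-r=4.5\%$ and $\bar\Sigma=(20\%)^2$. Then $\lambda=1.125$, and a final share of 35% requires $\gamma=45/14\approx3.21$. By Theorem 3, the attainable glide paths are those that end at 35% and stay strictly between $1.125\,(1\pm\sqrt{31/45})$, that is, between about 19% and 206%.

For the $(100-\text{age})\%$ rule, Theorem 5 gives the market

$$
\frac{dP(t)}{P(t)}=(r+1.125\,v_t)\,dt+\sqrt{v_t}\,dW_t,
$$

$$
dv_t=\frac{16}{217}\Big[\Big(0.015-0.775\,v_t+0.01\int_{t-40}^tv_s\,ds\Big)dt-\sqrt{v_t}\,dW_t\Big].
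$$

Its mean variance is $0.04$ and its mean equity premium is 4.5%. In this market, the rule is optimal for every cohort with $\gamma=45/14$, whatever the history of returns. A fall in the stock price raises the future Sharpe ratio, and this hedge is worth more to an investor who is further from retirement.

## 5. Conclusion

For a terminal wealth objective with constant $\gamma>1$ and a constant interest rate, we have characterized the smooth glide paths that are optimal in stationary Itô markets. They are the paths that end at the Merton portfolio and stay in an explicit ellipsoid around the growth-optimal portfolio. In complete markets with one stock, the sign and total mass of a memory kernel decide the question.

A declining glide path in this range does not by itself show that risk aversion changes with age. That inference needs assumptions about the market beyond stationarity and its averages. We have not treated optimized consumption, stochastic interest rates or $\gamma<1$. We also leave open whether the markets in Theorem 3 can always be chosen with strictly positive volatility.

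## Appendix A. Proofs

We write $\mathbb E_t$ for expectation given $\mathcal F_t$, $\mathcal E$ for the stochastic exponential, and $(f*g)(u)=\int_0^uf(u-s)g(s)\,ds$. Put

$$
M_t=\int_0^t\sigma_s\,dW_s,\qquad Z^\pi=X^\pi/X^\lambda=\mathcal E\Big(\int(\pi_s-\lambda_s)^\top dM_s\Big).
$$

The opportunity process for the horizon $u$ is

$$
L_t(u)=\operatorname*{ess\,inf}_\pi\ \mathbb E_t\big[(X^\pi_{t+u}/X^\pi_t)^{1-\gamma}\big].
$$

Holding only cash is allowed, so $1\ge L_t(u)\ge L_t(u')$ for $u\le u'$. Time shifts map strategies to strategies, so the law of $(L_t(u),\sigma_t,\theta_t)$ does not depend on $t$.

### A.1. A bound on horizon effects

The first lemma is a form of the martingale optimality principle (see Nutz, 2012). We include its short proof.

**Lemma 7.** *A strategy $\pi$ solves (2) if and only if there are a positive adapted càdlàg process $L$ with $L_T=1$ and a positive local martingale $H$ with $H_0=1$ and $[H,M]=0$, such that*

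$$
L_t=L_0\,(Z_t^\pi)^\gamma\,(X_t^\lambda)^{\gamma-1}H_t \tag{A.1}
$$

*and $D=Z^\pi H$ is a martingale. In this case $L_t=L_t(T-t)$.*

*Proof.* Write $X=X^\pi$. Equation (A.1) is equivalent to $D=LX^{1-\gamma}/L_0$.

Let $\pi$ be optimal, so that $\mathbb E X_T^{1-\gamma}\le1$. Put $L_t=\mathbb E_t[(X_T/X_t)^{1-\gamma}]$. Then $L_t=L_t(T-t)$, since otherwise a switch of strategy on an event in $\mathcal F_t$ would improve on $\pi$.

The process $D=LX^{1-\gamma}/L_0$ is a positive martingale. As $M$ is continuous, the Kunita–Watanabe decomposition of its stochastic logarithm gives $D=\mathcal E(\int\zeta^\top dM)H$ with $[H,M]=0$. Under $d\mathbb P^*=D_T\,d\mathbb P$, the process $M^*=M-\int\sigma\sigma^\top\zeta\,dt$ is a local martingale. For $\eta=(\zeta+\lambda-\pi)/\gamma$,

$$
\Big(\frac{X_T^{\pi+\eta}}{X_T}\Big)^{1-\gamma}
=\mathcal E\Big((1-\gamma)\int\eta^\top dM^*\Big)_T\exp\Big(-\frac{\gamma(\gamma-1)}2\int_0^T|\sigma^\top\eta|^2dt\Big).
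$$

Multiply by $L_0$ and take $\mathbb P^*$-expectations. This shows that $\pi+\eta$ is strictly better than $\pi$ unless $\sigma^\top\eta=0$ almost everywhere. Hence $D=Z^\pi H$.

Conversely, let $L$ and $H$ be given. For any strategy $\tilde\pi$, the process $DX^{\tilde\pi}/X=Z^{\tilde\pi}H$ is a positive local martingale. Jensen's inequality under $\mathbb P^*$ gives

$$
\mathbb E_0\big[(X_T^{\tilde\pi})^{1-\gamma}\big]
\ge L_0\big(\mathbb E_0[D_TX_T^{\tilde\pi}/X_T]\big)^{1-\gamma}\ge L_0=\mathbb E_0\big[X_T^{1-\gamma}\big].
$$

So $\pi$ is optimal. The martingale property of $D$ gives $L_t=\mathbb E_t[(X_T/X_t)^{1-\gamma}]=L_t(T-t)$. ∎

**Proof of Theorem 2.** Put $h(u)=-\mathbb E\log L_0(u)$, a non-decreasing function. For every strategy, $Z^{\tilde\pi}$ is a supermartingale, so $\mathbb E_0\log X_u^{\tilde\pi}\le\mathbb E_0\log X_u^\lambda$. Jensen's inequality then gives $\log L_0(u)\ge(1-\gamma)\mathbb E_0\log X_u^\lambda$. Hence

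$$
0\le h(u)\le\tfrac12(\gamma-1)\Theta u. \tag{A.2}
$$

We first bound the slope of $h$ from below. Let $c_0=(\gamma-1)/(2\gamma)$, and let $\hat X_s=X_s^{\lambda/\gamma}/X_T^{\lambda/\gamma}$ for $s\ge T$. The process

$$
\hat X_s^{1-\gamma}+c_0\int_T^s\hat X_w^{1-\gamma}|\theta_w|^2dw
$$

is a positive local martingale. Starting at $t=T-u$, follow $\pi$ until $T$ and then the myopic strategy for a time $\delta$. This gives

$$
\frac{L_t(u+\delta)}{L_t(u)}\le1-c_0\,\mathbb E_t\Big[\frac{D_T}{D_t}\int_T^{T+\delta}\hat X_s^{1-\gamma}|\theta_s|^2ds\Big].
$$

Using $-\log x\ge1-x$, the right-continuity of $\theta$ and Fatou's lemma, we obtain

$$
\liminf_{\delta\downarrow0}\frac{h(u+\delta)-h(u)}\delta\ge c_0\,\mathbb E\Big[\frac{D_T}{\sup_{0\le s\le T}D_s}|\theta_T|^2\Big]=:c_1>0 .
$$

Since $h$ is monotone, $h(T-s)-h(T-t)\ge c_1(t-s)$ for $0\le s<t\le T$.

Next take logarithms in (A.1). An increment of the logarithm of a positive local martingale has an integrable positive part and an expectation in $[-\infty,0]$. This applies to $H$. It also applies to $\mathcal E(aI)$, where $I=\int(\pi-\lambda)^\top dM$ and $0<a<1$. Since

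$$
\log Z^\pi=a^{-1}\log\mathcal E(aI)-\tfrac12(1-a)\langle I\rangle,
$$

letting $a\downarrow0$ gives $\mathbb E\log(Z^\pi_t/Z^\pi_s)\le-\frac12\mathbb E[\langle I\rangle_t-\langle I\rangle_s]$. Therefore

$$
c_1(t-s)\le\mathbb E\log\frac{L_t}{L_s}\le\frac{\gamma-1}2\Theta(t-s)-\frac\gamma2\int_s^t\mathbb E\big|\sigma_w^\top(\pi_w-\lambda_w)\big|^2dw .
$$

Lebesgue differentiation yields (3) with $\varepsilon_0=2c_1/\gamma$. Inequality (4) follows by taking $b=\sigma_t^\top\pi_t$ in the identity

$$
(\gamma-1)|\theta|^2-\gamma|b-\theta|^2=\gamma\big[(\gamma-1)|b|^2-\gamma|b-\theta/\gamma|^2\big]. \tag{A.3}
$$

∎

### A.2. The attainable glide paths

**Lemma 8.** *If a glide path $p$ is optimal in a stationary market, then $\theta_t=\gamma\sigma_t^\top p(0)$.*

*Proof.* By (A.1) and Itô's formula, with $p$ evaluated at $T-t$,

$$
\frac{dL_t}{L_{t-}}=(\gamma p-\lambda_t)^\top dM_t+\frac{\gamma(\gamma-1)}2|\sigma_t^\top p|^2dt+\frac{dH_t}{H_{t-}} .
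$$

Apply Itô's formula to the bounded process $(1-L)^2$, which vanishes at $T$. After localization we obtain

$$
\mathbb E\big[[L]_T-[L]_{T-\delta}\big]\le\gamma(\gamma-1)\,\mathbb E\int_{T-\delta}^T(1-L_t)L_t|\sigma_t^\top p|^2dt .
$$

Since $[H,M]=0$, stationarity gives

$$
\int_0^\delta\mathbb E\big[L_0(u)^2\,|\gamma\sigma_0^\top p(u)-\theta_0|^2\big]du\le C\int_0^\delta\mathbb E\big[(1-L_0(u))|\sigma_0|^2\big]du .
$$

By (A.2), $L_0(u)\to1$ in probability as $u\downarrow0$. Divide by $\delta$, let $\delta\downarrow0$ and use dominated convergence. This proves the claim at time $0$. Stationarity and right-continuity extend it to all times. ∎

**Proof of Theorem 3: necessity.** Lemma 8 gives $\bar\mu-r\mathbf 1=\gamma\bar\Sigma p(0)$, so $p(0)=\lambda/\gamma$ and $\theta_t=\sigma_t^\top\lambda$. Inequality (3) becomes

$$
\|p(u)-\lambda\|^2\le(1-1/\gamma)\|\lambda\|^2-\varepsilon_0
$$

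for almost every $u$. By continuity it holds for all $u$. ∎

For the converse we need a positive deconvolution.

**Lemma 9.** *Let $q,g\in C^1[0,T]$. Suppose that $q$ is positive and log-convex, and that $g/q$ is non-negative and non-decreasing. Then $g=\nu_0q+n*q$, where $\nu_0=g(0)/q(0)$ and $n$ is continuous and non-negative.*

*Proof.* After division by $q$ and differentiation, the required identity is equivalent to

$$
\frac{q(0)}{q(u)}\,n(u)=\Big(\frac gq\Big)'(u)-\int_0^un(s)\,\frac{\partial}{\partial u}\frac{q(u-s)}{q(u)}\,ds .
$$

By log-convexity, $q(u-s)/q(u)$ is non-increasing in $u$. This Volterra equation therefore has a non-negative kernel and a non-negative forcing term. Picard iteration gives a continuous solution $n\ge0$. ∎

Put

$$
\psi(u)=\gamma p(u)-\lambda,\qquad \Phi(u)=\tfrac12\big[(\gamma-1)\|\lambda\|^2-\gamma\|p(u)-\lambda\|^2\big]. \tag{A.4}
$$

In a market of the form (6), and for $\pi_t=p(T-t)$, equation (A.1) reads

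$$
d\log L_t=\psi(T-t)^\top dM_t+\Phi(T-t)v_t\,dt+d\log H_t. \tag{A.5}
$$

**Proof of Theorem 3: sufficiency.** Condition (5) says that $\psi(0)=0$ and $\Phi>0$. We prescribe an opportunity process with the exposure $\psi$ required by (A.5). Its drift will be too small, and random pauses of the market will make up the difference for all horizons at once.

*Step 1: the candidate opportunity process.* Let

$$
\Phi_0=\Phi(0),\qquad k=1+\max|\Phi'/\Phi|,\qquad \varepsilon=e^{-kT}/3,\qquad \Gamma(u)=\int_0^ue^{-ks}ds .
$$

Then $\Phi(u)/\Phi_0-e^{-ku}\ge e^{-ku}(e^u-1)\ge3\varepsilon u$.

Constants $K\ge1$ and $z_0$ will be fixed in Step 4. For $z\ge z_0$ and $x\in\mathbb R^N$ with $|x|\le K$, define

$$
Q(u)=z\Gamma(u)-x^\top\psi(u),\qquad v=\frac{Q'(0)}{\Phi_0},\qquad c(u)=\Phi(u)v-Q'(u)-\varepsilon z\mathbf 1_{\{z>z_0\}}\Gamma(u).
$$

Written out,

$$
c(u)=z\Big[\frac{\Phi(u)}{\Phi_0}-e^{-ku}-\varepsilon\mathbf 1_{\{z>z_0\}}\Gamma(u)\Big]+x^\top\Big[\psi'(u)-\psi'(0)\frac{\Phi(u)}{\Phi_0}\Big].
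$$

Both brackets vanish at zero. The first is at least $2\varepsilon u$, and the second is $O(u)$.

In Steps 1 and 2, $C$ denotes constants that depend only on $p,\gamma,\bar\Sigma$ and $T$. If $K/z_0$ is below a threshold of the same kind, then

$$
\tfrac12ze^{-ku}\le Q'(u)\le2z,\qquad c(0)=0,\qquad c(u)\ge\varepsilon zu,\qquad |Q''|+|c'|+|c''|\le Cz. \tag{A.6}
$$

In particular, $z/(2\Phi_0)\le v\le2z/\Phi_0$.

*Step 2: the lengths of the pauses.* For a constant $\kappa\ge1$, put

$$
G_1=e^{-Q},\qquad G_2=(1+c/\kappa)\,e^{-Q},\qquad f_i=-G_i'/G_i .
$$

Thus $f_1=Q'$ and $f_2=Q'-\rho$, where $\rho=c'/(\kappa+c)$. The bounds (A.6) give three estimates for $\rho$.

- We have $|\rho|\le Cz/\kappa$. Fix $\kappa$, independently of $K$ and $z_0$, so that $|\rho|\le Q'/2$.
- Since $c'(0)\ge\varepsilon z$, we have $c'\ge0$ for $u\le\varepsilon/C$. For larger $u$ we use $c(u)\ge\varepsilon zu$. Together these give $\rho\ge-C$.
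- We have $\rho'=c''/(\kappa+c)-\rho^2\le Cz$.

Hence, for $i=1,2$,

$$
f_i\ge z/C,\qquad f_i'\ge-Cz,\qquad f_i(u)\le ze^{-ku}+CK .
$$

It follows that there is $C_1$, independent of $K$ and $z_0$, such that $J=C_1K$ satisfies

$$
(z+J)e^{-ku}-f_i(u)>\max\{0,-f_i'(u)/f_i(u)\},\qquad 0\le u\le T. \tag{A.7}
$$

Let $\bar q=e^{-(z+J)\Gamma}$, $q=-\bar q'$ and $g_i=-G_i'$. The function $q$ is log-convex because $\Gamma$ is concave. By (A.7),

$$
\big(\log(g_i/q)\big)'=f_i'/f_i-f_i+k+(z+J)e^{-ku}>0 .
$$

Lemma 9 gives a non-negative measure $\nu_i$ on $[0,T]$, depending measurably on $(z,x)$, with $g_i(u)=\int_{[0,u]}q(u-s)\,\nu_i(ds)$. Integration yields

$$
1-G_i(u)=\int_{[0,u]}\big(1-\bar q(u-s)\big)\,\nu_i(ds).
$$

On $[0,T]$ we have $\bar q\le q\,e^{kT}/(z+J)$. Using (A.7) once more,

$$
1-\nu_i([0,T])=G_i(T)-\int_{[0,T]}\bar q(T-s)\,\nu_i(ds)\ge G_i(T)\Big(1-\frac{f_i(T)e^{kT}}{z+J}\Big)>0 .
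$$

Put the missing mass at a point $T'\ge T$, to be fixed in Step 4. A random variable $S_i$ with the resulting law satisfies

$$
\mathbb E\exp\big(-(z+J)\,\Gamma((u-S_i)^+)\big)=G_i(u),\qquad 0\le u\le T. \tag{A.8}
$$

*Step 3: the market.* The state is $(z,x,\ell)$, where $\ell\ge0$ is the remaining length of the current pause. While $\ell>0$, we set $v=0$, freeze $(z,x)$ and let $\ell$ fall at unit speed. While $\ell=0$, the market is *active*. Then $v$ is as in Step 1 and

$$
dx_t=dM_t=\sqrt{v_t}\,\bar\Sigma^{1/2}dW_t,\qquad dz_t=-\varepsilon z_t\mathbf 1_{\{z_t>z_0\}}dt .
$$

An active period ends with a *reset* of one of two kinds.

- When $|x|$ reaches $K$, the state jumps to $(z+J,0,S_1)$.
- At the constant rate $\kappa$, the state jumps to $(z+J,0,S_2)$.

Each $S_i$ is drawn with fresh randomness from the law that belongs to the state just before the reset. Between resets, the diffusion coefficient is Lipschitz in $x$. So the process is well defined up to the $n$-th reset time $\tau_n$, for every $n$. Prices are given by (6).

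*Step 4: stationarity.* Let $B=z+J|x|^2/K^2$. A reset of the first kind leaves $B$ unchanged, and one of the second kind increases it by at most $J$. While the market is active and $z>z_0$, the expected rate of change of $B$ is at most

$$
-\varepsilon z+\frac{2C_1\operatorname{tr}\bar\Sigma}{K\Phi_0}\,z+\kappa J .
$$

Choose first $K$ and then $z_0$ so large that this is at most $-\varepsilon z/2$, that (A.6) holds, and that

$$
\frac1{z_0}+\frac{\varepsilon T}{J}\le\frac1{2\Phi_0}. \tag{A.9}
$$

Start from $(z_0+J,0,0)$. Let $\chi$ be the first time at which $z=z_0$, and put $I_t=\int_0^tz_s\mathbf 1_{\{\ell_s=0\}}ds$. The process $B+\varepsilon I/2$, stopped at $\chi\wedge\tau_n$, is a non-negative supermartingale. The number $n_t$ of resets up to time $t$ satisfies

$$
Jn_t\le z_t+\varepsilon I_t. \tag{A.10}
$$

Hence resets do not accumulate before $\chi$, and $\mathbb EI_\chi<\infty$. In particular, $\chi$ is finite. The next reset follows after a mean time of at most $1/\kappa$. After its pause, the state is again $(z_0+J,0,0)$. This completes a cycle, and the cycles are independent and identically distributed.

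Let $I^*$ be the increment of $I$ over a cycle, so that $\mathbb EI^*<\infty$. Since $z$ returns to its initial value, the cycle has at most $\varepsilon I^*/J$ resets. Its length is therefore at most $(1/z_0+\varepsilon T'/J)I^*$. The integral of $v$ over the cycle lies between $I^*/(2\Phi_0)$ and $2I^*/\Phi_0$.

The normalized occupation measure of a cycle is thus an invariant probability (Asmussen, 2003, Chapters VI and VII). Under it, $\mathbb Ev_t$ is the mean integral of $v$ over a cycle divided by the mean cycle length. For $T'=T$ this ratio is at least one, by (A.9). Increasing $T'$ leaves the numerator unchanged. It increases the denominator affinely and without bound, because pauses of length $T'$ have positive probability. Choose $T'$ so that $\mathbb Ev_t=1$.

The two-sided stationary version, with $\sigma_t$ and $\theta_t$ added to the state, is a stationary market with the required averages.

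*Step 5: optimality.* Define

$$
L_t=\begin{cases}\exp\big(-z_t\Gamma(T-t)+x_t^\top\psi(T-t)\big),&\ell_t=0,\\[2pt] \exp\big(-z_t\Gamma((T-t-\ell_t)^+)\big),&\ell_t>0.\end{cases}
$$

Then $L_T=1$. Define $H$ by (A.5) and $H_0=1$.

During a pause, $L$ and $H$ are constant, and they are continuous at its end. During an active period, the definition of $c$ gives $dH_t=-c(T-t)H_t\,dt$. By (A.8), a reset of the first kind multiplies $H$ by a factor with conditional mean $1$. A reset of the second kind, which has rate $\kappa$, multiplies it by a factor with conditional mean $1+c(T-t)/\kappa$. So $H$ is a local martingale of finite variation, and $[H,M]=0$.

It remains to show that $D=Z^\pi H$ is a martingale. Condition on the initial state. Up to $\tau_n\wedge T$, both $v$ and $H$ are bounded. Hence $d\mathbb P_n=D_{\tau_n\wedge T}\,d\mathbb P$ defines a probability measure.

By Girsanov's theorem, under $\mathbb P_n$ and before $\tau_n$, the process $x$ has drift $v\bar\Sigma(p-\lambda)$, and resets of the second kind have rate $\kappa+c$. Both are bounded by a multiple of $z$. Since $|x|\le K$, the expected rate of change of $B$ is at most $C'B$, with $C'$ independent of $n$. Gronwall's lemma and (A.10) give $\mathbb P_n(\tau_n\le T)=O(1/n)$. Therefore

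$$
\mathbb ED_T\ge\mathbb E\big[D_T\mathbf 1_{\{\tau_n>T\}}\big]=\mathbb P_n(\tau_n>T)\to1 .
$$

Lemma 7 shows that $p$ is optimal. The same argument applies to $\mathcal E(-\lambda^\top M)$ on any bounded interval, and gives an equivalent martingale measure. ∎

**Proof of Corollary 4.** If $p(0)=\lambda/\gamma$, identity (A.3) shows that the inequality in (5) is equivalent to

$$
\|p(u)-p(0)\|<\sqrt{1-1/\gamma}\,\|p(u)\| .
$$

Substituting $p=\lambda/R$ gives (i).

For (ii), Lemma 8 shows that the averages must satisfy $\bar\mu-r=\gamma\bar\Sigma p(0)\neq0$, so Theorem 3 applies. By compactness of $[0,T]$, the displayed inequality holds for some $\gamma>1$ exactly when $|p(u)-p(0)|<|p(u)|$ for all $u$. This means $p(u)>p(0)/2$. ∎

### A.3. Complete markets

Here $N=1$, $v=\sigma^2$ and $\lambda=\gamma p(0)$. We define $\psi$ and $\Phi$ by (A.4), with the absolute value as norm. Then (A.5) is the form of (A.1) whenever $\theta_t=\lambda\sigma_t$. Also $\Phi_0=\Phi(0)=\gamma(\gamma-1)p(0)^2/2>0$.

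**Lemma 10.** *Suppose that*

$$
v_t\le C_0\Big(1+\sup_{0\le s\le t}|M_s|\Big),\qquad 0\le t<T, \tag{A.11}
$$

*with $C_0$ finite and $\mathcal F_0$-measurable. Let $\eta$ be bounded and deterministic. Then $\mathcal E(\int\eta\,dM)$ is a martingale on $[0,T]$, and so defines a measure $\mathbb P^\eta\sim\mathbb P$. Under $\mathbb P^\eta$ and conditionally on $\mathcal F_0$, the mean of $v_t$ is bounded on $[0,T)$, and $M-\int\eta v\,dt$ is a square-integrable martingale.*

*Proof.* Condition on $\mathcal F_0$, and let $\tau_j$ be the first time at which $\int_0^tv=j$. Under the measure defined by the exponential stopped at $\tau_j$, put $b_j(t)=\mathbb E\int_0^{t\wedge\tau_j}v$. Doob's inequality gives

$$
\mathbb E\sup_{0\le s\le t\wedge\tau_j}|M_s|\le1+(1+\sup|\eta|)\,b_j(t).
$$

By (A.11) and Gronwall's lemma, $b_j(T)$ is bounded uniformly in $j$. The event $\{\tau_j\le T\}$ therefore has probability $O(1/j)$ under this measure, which proves the martingale property. Letting $j\to\infty$ in the same bounds gives the other claims. ∎

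We also record a pathwise identity. Suppose that $p'(0)\ne0$, and put $\phi=\psi/\xi$. Then $\phi(0)=0$, $\phi'(0)=\Phi_0$ and $\Phi'=\xi(\lambda-p)\phi'$. Integrating (8) gives

$$
\phi'=\Phi-\beta\phi+m*\phi .
$$

Let $A$ be defined by (10). For $s\le t<s+T$, put

$$
a_s(t)=A_t-A_s+\int_s^t\int_{t'-T}^sm(t'-w)\,v_w\,dw\,dt'. \tag{A.12}
$$

With $a=a_0$, equation (10) becomes

$$
v_t=v_0+a(t)-\xi M_t-\int_0^t(\beta v-m*v)(s)\,ds. \tag{A.13}
$$

Convolving with $\phi'$, we obtain

$$
\phi'*(v_0+a)=\psi'*M+\Phi*v. \tag{A.14}
$$

**Proof of Theorem 5.** We first prove necessity in (i), together with (ii). Let $p$ be optimal in a complete stationary market. Lemma 8 gives $\theta_t=\lambda\sigma_t$, so $\mu_t-r=\lambda v_t$ and $\mathbb P(v_0>0)>0$.

Completeness forces $H\equiv1$. Integrate (A.5) up to retirement and shift time. For $0\le u\le T$ this gives

$$
\Lambda(u):=\int_0^u\psi(u-s)\,dM_s+(\Phi*v)(u)=-\log L_0(u). \tag{A.15}
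$$

Hence $\Lambda=\psi'*M+\Phi*v$ is non-negative and $\mathcal F_0$-measurable. Its right derivative on $[0,T)$ is also $\mathcal F_0$-measurable, and equals

$$
\Lambda'=\psi'(0)M+\psi''*M+\Phi_0v+\Phi'*v. \tag{A.16}
$$

This derivative has bounded, right-continuous paths. Gronwall's lemma gives (A.11), so Lemma 10 applies. We write $\bar v(t)=\mathbb E_0^\eta v_t\ge0$.

*Step 1: $p'(0)\ne0$.* Suppose that $\psi'(0)=0$. Fix $b\in\mathbb R$ and $u\in(0,T]$. For $\delta<u$, take $\eta=(b/\delta)\mathbf 1_{[0,\delta]}$. By (A.16),

$$
\Phi_0\bar v+\big(\Phi'+(b/\delta)\psi'\big)*\bar v=\Lambda'\quad\text{on }[0,\delta].
$$

The kernel is bounded on $[0,\delta]$ uniformly in $\delta$, and $\Lambda'(0)=\Phi_0v_0$. Hence $\sup_{[0,\delta]}|\bar v-v_0|\to0$ as $\delta\downarrow0$.

The part of the integrals in (A.15) taken over $[\delta,u]$ equals $-\log L_\delta(u-\delta)\ge0$. Taking conditional $\mathbb P^\eta$-expectations,

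$$
\Lambda(u)\ge\int_0^\delta\Big(\frac b\delta\psi(u-s)+\Phi(u-s)\Big)\bar v(s)\,ds\ \longrightarrow\ b\,\psi(u)\,v_0 .
$$

As $b$ is arbitrary, $\psi(u)=0$. This contradicts the assumption that $p$ is not constant.

*Step 2: $a$ is $\mathcal F_0$-measurable and non-decreasing.* By (A.14),

$$
\Phi_0(v_0+a)+\phi''*(v_0+a)=\Lambda' .
$$

Solving this Volterra equation shows that $a$ is $\mathcal F_0$-measurable.

Now take $\eta=n/\xi$, and put $I_n(t)=\int_0^t\bar v$. Equation (A.13) gives

$$
\bar v(t)+nI_n(t)=v_0+a(t)+e_n(t),\qquad |e_n(t)|\le C_2I_n(t), \tag{A.17}
$$

where $C_2=|\beta|+\int_0^T|m|$. As $n\to\infty$, it follows first that $I_n(T)\to0$, and then that $nI_n\to v_0+a$ in $L^1[0,T]$. Each $nI_n$ is non-decreasing and $a$ is right-continuous. So $a$ is non-decreasing on $[0,T)$. By stationarity, each $a_s$ is non-decreasing and $\mathcal F_s$-measurable.

*Step 3: $m\ge0$.* Suppose that $m(u)<0$ for some $u\in(0,T)$. For small $\delta>0$, (A.12) gives

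$$
0\le a_\delta(u+\delta)-a_\delta(u)=a(u+\delta)-a(u)+\int_u^{u+\delta}\int_0^\delta m(t-w)\,v_w\,dw\,dt .
$$

On this range, $m(t-w)\le m(u)/2<0$. Hence $\int_0^\delta v$ is bounded by a finite $\mathcal F_0$-measurable variable. The same bound applies to $\int_0^\delta\bar v$ under every $\mathbb P^\eta$.

On the other hand, take $n<-C_2$ in (A.17). Since $a\ge0$, we get $\bar v(t)\ge v_0+(|n|-C_2)\int_0^t\bar v$. So $\int_0^\delta\bar v\to\infty$ on $\{v_0>0\}$ as $n\to-\infty$. This is a contradiction.

*Step 4: properties of $A$.* By (A.12) and Step 2, $A_t-A_s$ is $\mathcal F_s$-measurable for $s\le t<s+T$.

For $t'\in(s+T-\delta,s+T)$, the inner integral in (A.12) is at most $\delta\max m\cdot\sup_{[s-\delta,s]}v$. Cover any compact interval by such windows with rational $s$. Since each $a_s$ is non-decreasing, $A_t+C\delta t$ is non-decreasing on that interval, with a random $C$ independent of $\delta\le\min\{1,T\}$. Letting $\delta\downarrow0$ shows that $A$ is non-decreasing. This proves (ii).

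*Step 5: $\int_0^Tm<\beta$.* Taking expectations in (10) gives

$$
\mathbb E[A_1-A_0]=\Big(\beta-\int_0^Tm\Big)\mathbb Ev_0 .
$$

Hence $\int_0^Tm\le\beta$. If equality holds, then $A$ is constant, and the non-negative stationary process

$$
U_t=v_t+\int_0^T\Big(\int_s^Tm(w)\,dw\Big)v_{t-s}\,ds
$$

satisfies $dU=-\xi\,dM$. It is thus a martingale with $\mathbb Ee^{-U_t}=\mathbb Ee^{-U_0}$. By strict convexity it is constant. Then $v\equiv0$, a contradiction. This proves (9).

*Step 6: sufficiency and (iii).* Assume (9) and let $\alpha>0$. Consider

$$
dv_t=\Big(\alpha-\beta v_t+\int_0^Tm(s)v_{t-s}\,ds\Big)dt-\xi\sqrt{v_t}\,dW_t, \tag{A.18}
$$

started at time $-j$ from the zero history. With $v^+$ in the memory term and under the root, the coefficients are continuous and of linear growth. So a weak solution exists (Ikeda and Watanabe, 1989, Chapter IV). It is non-negative, because for $v\le0$ the diffusion vanishes and the drift is positive.

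For two solutions on $[t_0,\infty)$ driven by the same $W$, put $\Delta(t)=\mathbb E|v_t-\tilde v_t|$. The Yamada–Watanabe approximation of the absolute value gives

$$
\Delta(t)\le e^{-\beta(t-t_0)}\Delta(t_0)+\int_{t_0}^te^{-\beta(t-s)}\int_0^Tm(w)\,\Delta(s-w)\,dw\,ds. \tag{A.19}
$$

This yields pathwise uniqueness, and hence a strong solution $v^{(j)}$. Its mean is at most $\alpha/(\beta-\int_0^Tm)$, by the linear equation for the mean.

Choose $\varrho>0$ with $\int_0^Tm(w)e^{\varrho w}dw\le\beta-\varrho$. Comparison in (A.19) gives

$$
\mathbb E\big|v_t^{(j)}-v_t^{(j')}\big|\le Ce^{-\varrho(t+j)}\qquad\text{for all real }j'\ge j\text{ and }t\ge-j .
$$

Passing to the limit in (A.18) gives a continuous solution on $\mathbb R$. It is an adapted functional of the increments of $W$ and commutes with time shifts. It is therefore stationary, with mean $\alpha/(\beta-\int_0^Tm)$. Put $\sigma=\sqrt v$ and $\theta=\lambda\sqrt v$.

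The local time of $v$ at zero vanishes by the occupation formula, because $\int\mathbf 1_{\{v>0\}}v^{-1}d\langle v\rangle$ is locally finite. Tanaka's formula then gives

$$
0=\int\mathbf 1_{\{v=0\}}dv\ge\alpha\int\mathbf 1_{\{v=0\}}dt .
$$

So $v_t>0$ for almost every $t$. The filtration is Brownian, and hence the market is complete.

Finally, put

$$
L_t=\exp\Big(-\int_t^T\psi(T-s)\,dM_s-\int_t^T\Phi(T-s)\,v_s\,ds\Big).
$$

By (A.14), applied from time $t$,

$$
-\log L_t=\int_t^T\phi'(T-s)\big(v_t+a_t(s)\big)ds .
$$

Since $A_s=\alpha s$, the function $a_t$ is $\mathcal F_t$-measurable. So $L$ is adapted, $L_T=1$, and (A.5) holds with $H\equiv1$. Equation (A.13) and Gronwall's lemma give (A.11), so $Z^\pi$ is a martingale by Lemma 10. By Lemma 7, $p$ is optimal. ∎

**Proof of Corollary 6.** (i) Put $q=p'/p'(0)$. By (8),

$$
q'=\big(\xi(\lambda-p)-\beta\big)q+m*q .
$$

Since $m\ge0$, we have $q'\ge-Cq$ up to the first zero of $q$. Thus $q(u)\ge e^{-Cu}$, and there is no such zero.

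(ii) Here $\xi>0$. The right-hand side of (8), divided by $p'$, equals $p''/p'+\beta-\xi(\lambda-p)$. This function is non-decreasing and vanishes at zero. Lemma 9 gives $m\ge0$. Since $p'$ is non-increasing,

$$
\int_0^Tm\le\frac{(m*p')(T)}{p'(T)}=\frac{p''(T)}{p'(T)}+\beta-\xi\big(\lambda-p(T)\big)<\beta .
$$

So (9) holds, and Theorem 5 applies. ∎
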